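\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal{T}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title[V-cycle convergence for {\sf HDG-P0}]{A short proof of V-cycle convergence for the {\sf HDG-P0} scheme for the reaction-diffusion equation without full elliptic regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained convergence proof for the symmetric V-cycle that Fu and Kuang proposed for the lowest-order hybridizable discontinuous Galerkin scheme {\sf HDG-P0}. The meshes are nested, shape-regular and quasi-uniform, with geometrically decreasing sizes. The diffusion coefficient is $C^1$, and the problem has $H^{1+s}$ regularity for some $s\in(\frac12,1]$. If the reaction coefficient has H\"older smoothness $2s$, then a sufficiently large number $m$ of Gauss-Seidel or damped Jacobi steps gives a contraction number at most $Cm^{-s}$ on every level. The proof views the residuals of all levels as functions in $L_2$, estimates their successive differences in $L_2$ and $H^{-1}$, and sums a geometric series.

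The original statement asks only that the reaction coefficient be continuous. We show that uniform convergence for large $m$ is true in this generality, but that the rate $m^{-s}$ is not: the smoothness order $2s$ cannot be lowered.
\end{abstract}
\maketitle

\section{Introduction}
Hybridizable discontinuous Galerkin (HDG) methods \cite{CGL} reduce an elliptic problem to a linear system for unknowns on the mesh skeleton. The skeleton spaces of successive meshes are not nested, and the coarse bilinear forms are not inherited from the fine ones. A coarse grid correction can therefore increase the energy of the error. The task in a V-cycle analysis is to show that such increases do not accumulate over the levels.

One way around this difficulty is to pass to conforming elements on the coarse levels \cite{CDGT}. Another keeps the hybrid scheme on all levels \cite{LRK,DDKMR} and relies on the theories of Bramble, Pasciak and Xu \cite{BPX} and of Duan, Gao, Tan and Zhang \cite{DGTZ}. In \cite{LRK,DDKMR}, the V-cycle with a fixed number of smoothing steps is analyzed under full elliptic regularity. For lower regularity, \cite{DDKMR} increases the number of steps on the coarser levels.

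Fu and Kuang \cite{FK} observed that their {\sf HDG-P0} scheme condenses to a modified Crouzeix-Raviart (CR) scheme \cite[Theorem 3.2]{FK}. Their main result for the reaction-diffusion equation \cite[Theorem 3.3]{FK} bounds the contraction number of the V-cycle with $m\ge m_*$ smoothing steps by $Cm^{-s}$, assuming only $H^{1+s}$ regularity. It is obtained by appeal to Brenner's theorem \cite{B04}, which is the closest earlier work and the only earlier route to this bound that we know. Brenner's proof extends her additive theory \cite{B02}. It uses scales of mesh-dependent fractional norms, refined estimates of the intergrid operators in these norms, and a strengthened Cauchy-Schwarz inequality. It also builds on the two-level theory of \cite{B99}, which works through an auxiliary conforming element.

In this study, we prove the bound without these tools. Let $f_k\in L_2(\Omega)$ be the residual after pre-smoothing on level $k$, and let $\delta_k^2$ be the energy that this smoothing removes. The central observation is that
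\[
\|f_k-f_{k-1}\|_{H^{-1}}+\sqrt m\,h_k\|f_k-f_{k-1}\|_{L_2}\le C(\delta_k+\delta_{k-1}).
\]
We interpolate this estimate and sum over the levels. It follows that all changes of level together alter the energy by at most $Cm^{-s}\sum_k\delta_k^2$, and this implies the theorem. No multigrid result is quoted. The smoothing and two-level estimates are proved here, and they cover the undamped, nonsymmetric Gauss-Seidel sweeps and the level-dependent coefficients used in \cite{FK}.

Following these coefficients through the proof shows that \cite[Theorem 3.3]{FK} needs one correction. The reaction coefficient $\beta$ is sampled at different points on each level, and for this reason the rate $m^{-s}$ can fail even for $\beta\in C^1(\bar\Omega)$. We prove the rate when $\beta$ has H\"older smoothness $2s$, show that no lower order suffices, and prove uniform convergence for large $m$ for every continuous $\beta\ge0$. As in \cite{B04}, the mesh sizes are taken to decrease geometrically. The a priori error estimates and the Stokes results of \cite{FK} are separate statements and are not considered.

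Section \ref{sec:notation} fixes the notation. Section \ref{sec:scheme} describes the scheme, its CR form and the algorithm. Section \ref{sec:conv} contains the convergence proof, and Section \ref{sec:conclude} concludes. The two appendices deal with rough reaction coefficients and are not needed for the bound $Cm^{-s}$.

\section{Notations and Preliminaries}\label{sec:notation}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$, with a subscript for other sets, and $\|\cdot\|_\nu$ for the norm of $H^\nu(\Omega)$. For $\nu>0$, $H^{-\nu}$ is the dual of $H^\nu_0$. Gradients of piecewise smooth functions are taken elementwise. The constants in $\lesssim$, $\simeq$ and $O(\cdot)$ may depend on the domain, the coefficients and the constants in our assumptions, but not on the level or on the number of smoothing steps.

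Let $\T_1,\T_2,\dots$ be nested conforming simplicial meshes that are uniformly shape-regular and quasi-uniform. Their maximal diameters $h_k$ satisfy, for some $\rho\in(0,1)$,
\begin{equation}\label{mesh}
h_{k-1}\lesssim h_k,\qquad h_k\lesssim\rho^{\,k-j}h_j\quad(j\le k).
\end{equation}
The second condition makes the successive refinement of \cite{FK} precise. It holds with $\rho=2^{-1/d}$ whenever each refinement divides every element, because $\#\T_k\simeq h_k^{-d}$ then at least doubles.

We denote by $m_F$ the barycenter of a facet $F$, by $n$ the outer unit normal of an element, and by $\bar v_K$ and $\bar v_F$ the means of $v$ over $K$ and $F$. The CR space $V_k$ consists of the piecewise affine functions on $\T_k$ that are continuous at $m_F$ for interior facets and vanish at $m_F$ for boundary facets. We use the quadrature rules
\[
Q_k(g):=\sum_{K\in\T_k}\sum_{F\subset\partial K}\frac{|K|}{d+1}\,g|_K(m_F),\qquad
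Q_k^\partial(g):=\sum_{K\in\T_k}\sum_{F\subset\partial K}|F|\,g|_K(m_F),
\]
which are exact for affine functions on each element and each facet, respectively.

Besides scaling of polynomial norms, we need four standard inequalities. For $s\in(\frac12,1]$, $K\in\T_k$ and a facet $F$ of $K$,
\begin{subequations}
\begin{alignat}{2}
\|v\|&\lesssim\|\nabla v\|,&\qquad&v\in V_k,\label{P1}\\
\|v-\bar v_F\|_K+h_k^{1/2}\|v-\bar v_F\|_F&\lesssim h_k\|\nabla v\|_K,&&v\in H^1(K),\label{P2}\\
\|v-\bar v_K\|_K+h_k^{1/2}\|v-\bar v_K\|_F&\lesssim h_k^s|v|_{H^s(K)},&&v\in H^s(K),\label{P3}\\
\|g\|_{-1+s}&\lesssim\|g\|_{-1}^{1-s}\|g\|^s,&&g\in L_2(\Omega).\label{P4}
\end{alignat}
\end{subequations}
These are the discrete Poincar\'e inequality \cite{B03}, the scaled Poincar\'e and trace inequalities \cite[Chapter 12]{EG}, and the interpolation inequality for Sobolev norms \cite[Chapter 3 and Appendix B]{McL}. The Slobodeckij seminorms satisfy $\sum_K|v|_{H^s(K)}^2\le|v|_{H^s(\Omega)}^2$.

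The CR interpolant $\Pi_k:H^1_0(\Omega)\to V_k$ is defined by $\Pi_k\phi(m_F)=\bar\phi_F$. By the divergence theorem, $\nabla\Pi_k\phi$ is the elementwise mean of $\nabla\phi$. Hence \eqref{P2} and \eqref{P3} give
\begin{equation}\label{Pi}
\|\nabla\Pi_k\phi\|\le\|\nabla\phi\|,\qquad
\|\phi-\Pi_k\phi\|\lesssim h_k\|\nabla(\phi-\Pi_k\phi)\|\lesssim h_k^{1+\nu}\|\phi\|_{1+\nu},\quad\nu\in\{0,s\}.
\end{equation}

\section{{\sf HDG-P0} for the reaction-diffusion equation}\label{sec:scheme}
\subsection{The model problem}
Let $\alpha\in C^1(\bar\Omega)$ be positive and let $\beta\in C^0(\bar\Omega)$ be nonnegative. Given $f\in L_2(\Omega)$, we seek $\phi\in H^1_0(\Omega)$ with
\begin{equation}\label{pde}
a(\phi,v):=(\alpha\nabla\phi,\nabla v)+(\beta\phi,v)=(f,v)\qquad\forall v\in H^1_0(\Omega).
\end{equation}
The regularity assumption is that of \cite[Theorem 3.3]{FK}: for some $s\in(\frac12,1]$ and all such $f$,
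\begin{equation}\label{reg}
\|\phi\|_{1+s}\lesssim\|f\|_{-1+s}.
\end{equation}
To measure the smoothness of $\beta$, we put $\Lip(r):=C^{0,r}(\bar\Omega)$ for $0<r\le1$ and $\Lip(r):=C^{1,r-1}(\bar\Omega)$ for $1<r\le2$.

\subsection{The {\sf HDG-P0} scheme}
Let $\alpha_k$ be the elementwise harmonic mean of $\alpha$ on $\T_k$. On a facet $F$ of $K$, set
\[
h_{K,F}:=\frac{|K|}{|F|},\qquad\tau:=\frac{\alpha_k}{h_{K,F}},\qquad
\gamma_k:=\frac{\alpha_k}{\alpha_k+h_{K,F}^2\,\beta(m_F)/(d+1)}.
\]
We identify a facetwise constant function that vanishes on $\partial\Omega$ with the element of $V_k$ that has the same values at the points $m_F$. For continuous $f$, the scheme of \cite{FK} seeks a piecewise constant vector field $\sigma_h$, a discontinuous piecewise affine $u_h$, and $\widehat u\in V_k$ such that
\begin{subequations}\label{hdg}
\begin{align}
(\alpha_k^{-1}\sigma_h,\zeta)+Q_k^\partial(\widehat u\,\zeta\cdot n)&=0,\label{hdg1}\\
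Q_k^\partial\bigl(\tau(u_h-\widehat u)v\bigr)+Q_k(\beta u_hv)&=Q_k(fv),\label{hdg2}\\
Q_k^\partial\bigl((\sigma_h\cdot n+\tau(u_h-\widehat u))\,\widehat v\bigr)&=0,\label{hdg3}
\end{align}
\end{subequations}
for all $(\zeta,v,\widehat v)$ in the same spaces.

\subsection{Equivalence to a nonconforming discretization}
On $V_k$ we define
\[
a_k(u,v):=(\alpha_k\nabla u,\nabla v)+Q_k(\gamma_k\beta uv),\qquad\en{v}_k:=a_k(v,v)^{1/2}.
\]
By \eqref{P1}, $\en v_k\simeq\|v\|+\|\nabla v\|$. The next lemma is \cite[Theorem 3.2]{FK}. For completeness we include the elimination by which Fu and Kuang prove it.

\begin{lemma}
Static condensation of \eqref{hdg} gives $a_k(\widehat u,\widehat v)=Q_k(\gamma_kf\widehat v)$ for all $\widehat v\in V_k$. The local unknowns are determined by
\begin{equation}\label{local}
\sigma_h=-\alpha_k\nabla\widehat u,\qquad
|F|\,\tau\,(u_h-\widehat u)(m_F)=\frac{|K|}{d+1}\,\gamma_k\,(f-\beta\widehat u)(m_F).
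\end{equation}
\end{lemma}
\begin{proof}
The divergence theorem gives $Q_k^\partial(\widehat v\,\zeta\cdot n)=(\nabla\widehat v,\zeta)$, so \eqref{hdg1} is the first formula. Put $c=|F|\tau$ and $\mu=|K|/(d+1)$, so that $\gamma_k=c/(c+\mu\beta(m_F))$. Equation \eqref{hdg2} says that $(c+\mu\beta)(u_h-\widehat u)=\mu(f-\beta\widehat u)$ at each $m_F$, which is the second formula. Substituting both into \eqref{hdg3} gives the condensed equation.
\end{proof}

The error in the reaction term is $q_k(u,v):=Q_k(\gamma_k\beta uv)-(\beta u,v)$. Let $\eta_k$ be the norm of this bilinear form on $(V_k,\en\cdot_k)$. Then
\begin{equation}\label{quad}
\eta_k\lesssim1,\qquad\text{and}\qquad\eta_k\lesssim h_k^r\quad\text{if }\beta\in\Lip(r).
\end{equation}
The first bound follows by scaling. For the second, replace $\gamma_k=1+O(h_k^2)$ by $1$, and replace $\beta$ on each $K$ by a Taylor polynomial $p$, of degree $0$ if $r\le1$ and of degree $1$ otherwise. This costs $O(h_k^r)\|u\|\|v\|$. Since the rule is exact for affine functions, the remaining error on $K$ is
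$\lesssim h_k^2|K|\,\|D^2(puv)\|_{L_\infty(K)}\lesssim h_k^2\|u\|_{H^1(K)}\|v\|_{H^1(K)}$.

\subsection{Multigrid algorithm}
The prolongation $I_k:V_{k-1}\to V_k$ is the usual averaging operator. For an interior facet $F$ of $\T_k$, the value $(I_kv)(m_F)$ is $v(m_F)$ if $F$ lies inside a coarse element. It is the mean of the two one-sided values if $F$ lies in a coarse facet.

\begin{lemma}
For $v\in V_{k-1}$, $\nu\in\{0,s\}$ and $\phi\in H^1_0(\Omega)\cap H^{1+\nu}(\Omega)$,
\begin{equation}\label{transfer}
\|I_kv-v\|\lesssim h_k\en v_{k-1},\qquad\|\phi-I_k\Pi_{k-1}\phi\|\lesssim h_k^{1+\nu}\|\phi\|_{1+\nu}.
\end{equation}
\end{lemma}
\begin{proof}
Let $[v]$ be the jump across a coarse facet $G$, or the trace if $G\subset\partial\Omega$. On a fine element, $I_kv-v$ is affine. Its value at $m_F$ is zero unless $F$ lies in some $G$, in which case it is bounded by $|[v](m_F)|$. Since $[v]=[v-\phi]$ has mean zero on $G$, scaling and \eqref{P2} give
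\[
\|I_kv-v\|^2\lesssim h_k\sum_G\|[v]\|_G^2\lesssim h_k^2\|\nabla(v-\phi)\|^2.
\]
Take $\phi=0$ for the first estimate. For the second, take $v=\Pi_{k-1}\phi$ and use \eqref{Pi}.
\end{proof}

Let $\mathsf A$ be the matrix of $a_k$ in the nodal basis, in any ordering, and let $\mathsf D$ be its diagonal. For Gauss-Seidel, let $\mathsf M$ be the lower triangular part of $\mathsf A$, including the diagonal. For damped Jacobi, let $\mathsf M=\mathsf D/\varsigma$ with a fixed $0<\varsigma\le2/(d+1)$; this includes the value $\varsigma=\frac12$ used in \cite{FK}. Define $A_k,M_k:V_k\to V_k$ by $(A_ku,v)=a_k(u,v)$ and $(M_ku,v)=\mathsf v^T\mathsf M\mathsf u$, where $\mathsf u,\mathsf v$ are the coefficient vectors. All that we use about the smoother is
\begin{equation}\label{S}
\|M_kv\|\lesssim h_k^{-2}\|v\|,\qquad2(M_kv,v)-a_k(v,v)\gtrsim h_k^{-2}\|v\|^2\qquad\forall v\in V_k.
\end{equation}
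To check \eqref{S}, note that $\|v\|^2\simeq h_k^d|\mathsf v|^2$, that the diagonal entries of $\mathsf A$ are $\simeq h_k^{d-2}$, and that each row has at most $2d+1$ nonzero entries, all $O(h_k^{d-2})$. This gives the first bound. For Gauss-Seidel, the second follows from $\mathsf M+\mathsf M^T-\mathsf A=\mathsf D$. For Jacobi, the basis gradients on an element are parallel to the facet normals $n_F$. The matrix $\sum_Fn_Fn_F^T$ has trace $d+1$ and is uniformly positive definite, so its eigenvalues are at most $d+1-c$ for a fixed $c\in(0,1)$. The reaction matrix is diagonal. Hence $\mathsf A\le(d+1-c)\mathsf D$ and $2\mathsf M-\mathsf A\ge c\,\mathsf D$.

The V-cycle for $A_kx=g$ solves exactly if $k=1$. For $k\ge2$ it performs three steps:
\begin{enumerate}
\item Repeat $x\leftarrow x+M_k^{-1}(g-A_kx)$ $m$ times.
\item Apply the cycle on level $k-1$, with initial guess zero, to the right-hand side $I_k^T(g-A_kx)$. With $y$ the result, set $x\leftarrow x+I_ky$.
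\item Repeat $x\leftarrow x+M_k^{-T}(g-A_kx)$ $m$ times.
\end{enumerate}
Transposes refer to the $L_2$ inner product. This is \cite[Algorithm 1]{FK}: the lumped inner product used there changes the representation of residuals, but not the iterates.

Put $S_k:=id-M_k^{-1}A_k$, whose $a_k$-adjoint is $S_k^*=id-M_k^{-T}A_k$. Define $P_k:V_k\to V_{k-1}$ by $a_{k-1}(P_ku,v)=a_k(u,I_kv)$. The error operator of the cycle is
\begin{equation}\label{E}
E_{1,m}=0,\qquad E_{k,m}=(S_k^*)^m\bigl(id-I_kP_k+I_kE_{k-1,m}P_k\bigr)S_k^m.
\end{equation}
By induction it is $a_k$-selfadjoint. Its operator norm $\en{E_{k,m}}_k$ is therefore the supremum of $|a_k(E_{k,m}z,z)|$ over $\en z_k=1$.

\section{Convergence analysis of the V-cycle}\label{sec:conv}
\subsection{An energy identity}
Fix $l\ge2$, $m\ge1$ and an initial error $z_l\in V_l$. We follow this error down the cycle by setting
\[
u_k:=S_k^mz_k,\qquad z_{k-1}:=P_ku_k\qquad(k=l,\dots,2),\qquad u_1:=0.
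\]
The correction on level $k$ is $w_k:=z_k-u_k$, and the remaining residual is $f_k:=A_ku_k\in L_2(\Omega)$. In particular, $f_1=0$. The energy changes due to smoothing and to a change of level are
\[
\delta_k^2:=\en{z_k}_k^2-\en{u_k}_k^2\quad(k\ge1),\qquad
\epsilon_k:=\en{u_k}_k^2-\en{z_{k-1}}_{k-1}^2\quad(k\ge2).
\]
The first is nonnegative by \eqref{onestep} below, and we take $\delta_k\ge0$. From \eqref{E} we get
\begin{equation}\label{rec}
a_k(E_{k,m}z_k,z_k)=\epsilon_k+a_{k-1}(E_{k-1,m}z_{k-1},z_{k-1}).
\end{equation}
Summing \eqref{rec}, and summing the definitions of $\delta_k^2$ and $\epsilon_k$, yields
\begin{equation}\label{identity}
a_l(E_{l,m}z_l,z_l)=\sum_{k=2}^l\epsilon_k=\en{z_l}_l^2-D,\qquad\text{where }D:=\sum_{k=1}^l\delta_k^2.
\end{equation}
Our aim is thus to show that $\sum_k|\epsilon_k|$ is a small multiple of $D$.

\subsection{The smoothing estimate}
Put $t_k:=\sqrt m\,h_k$. The next proof is a discrete version of the time-weighted energy argument for parabolic equations; see \cite{Tho}. It needs no symmetry of $M_k$.

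\begin{lemma}\label{lem:smooth}
For $1\le k\le l$ we have $t_k\|f_k\|+\en{w_k}_k\lesssim\delta_k$. For $k\ge2$ we also have $\|w_k\|\lesssim t_k\delta_k$.
\end{lemma}
\begin{proof}
The case $k=1$ is trivial. Let $k\ge2$ and drop the index $k$. For $v\in V_k$, the vector $b=v-Sv$ satisfies $Mb=Av$. So \eqref{S} gives
\begin{equation}\label{onestep}
\en v^2-\en{Sv}^2=2(Mb,b)-\en b^2\gtrsim h^{-2}\|v-Sv\|^2,\qquad\|Av\|\lesssim h^{-2}\|v-Sv\|.
\end{equation}
Let $x_i=S^iz-S^{i+1}z$ and $y_i=x_i-x_{i+1}=x_i-Sx_i$. With all sums over $0\le i<m$, put
\[
N^2=\sum\|x_i\|^2,\qquad Y^2=\sum(i+1)^2\|y_i\|^2.
\]
Taking $v=S^iz$ in \eqref{onestep} and summing gives $N\lesssim h\delta$. Taking $v=x_i$ and summing by parts gives
\[
Y^2\lesssim h^2\sum(i+1)^2\bigl(\en{x_i}^2-\en{x_{i+1}}^2\bigr)
\le h^2\sum(2i+1)(Ax_i,x_i)\lesssim\sum(i+1)\|y_i\|\|x_i\|\le YN.
\]
Hence $Y\lesssim N$. Since $w=\sum x_i$ and $mx_m=w-\sum(i+1)y_i$, we obtain
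\[
\|w\|+m\|x_m\|\lesssim\sqrt m\,N\lesssim t\delta.
\]
It follows that $\|f\|=\|AS^mz\|\lesssim h^{-2}\|x_m\|\lesssim\delta/t$. Finally, $\en w^2=\delta^2-2(f,w)\lesssim\delta^2$.
\end{proof}

\subsection{The residuals across levels}
The following lemma is the key step. It is the only estimate in the proof that links more than two levels.

\begin{lemma}\label{lem:key}
Let $0<\theta\le1$, and let $\|\cdot\|_*$ be a norm on $L_2(\Omega)$ with $\|g\|_*\lesssim\|g\|_{-1}^{1-\theta}\|g\|^\theta$. Then
\[
\sum_{k=2}^lh_k^{2\theta}\|f_k\|_*^2\lesssim m^{-\theta}D.
\]
\end{lemma}
\begin{proof}
Let $v\in H^1_0(\Omega)$ and $\psi=\Pi_{k-1}v$. By the definition of $P_k$,
\[
(f_k,I_k\psi)=a_{k-1}(z_{k-1},\psi)=(f_{k-1},\psi)+a_{k-1}(w_{k-1},\psi).
\]
Therefore
\begin{equation}\label{diff}
(f_k-f_{k-1},v)=(f_k,v-I_k\psi)-(f_{k-1},v-\psi)+a_{k-1}(w_{k-1},\psi).
\end{equation}
By \eqref{Pi}, \eqref{transfer} and Lemma \ref{lem:smooth}, the right-hand side is $O(\delta_k+\delta_{k-1})\|v\|_1$. Lemma \ref{lem:smooth} also bounds $\|f_k\|$ and $\|f_{k-1}\|$ directly. Thus
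\[
\|f_k-f_{k-1}\|_{-1}\lesssim\delta_k+\delta_{k-1},\qquad\|f_k-f_{k-1}\|\lesssim t_k^{-1}(\delta_k+\delta_{k-1}).
\]
Since $f_1=0$, the assumption on $\|\cdot\|_*$ and \eqref{mesh} give
\[
h_k^\theta\|f_k\|_*\le h_k^\theta\sum_{j=2}^k\|f_j-f_{j-1}\|_*
\lesssim m^{-\theta/2}\sum_{j=2}^k\rho^{\theta(k-j)}(\delta_j+\delta_{j-1}).
\]
Convolution with the summable sequence $(\rho^{\theta i})_{i\ge0}$ is bounded on $\ell_2$, and the lemma follows.
\end{proof}

We apply the lemma to $\|\cdot\|_{-1+s}$ with $\theta=s$, as \eqref{P4} permits, and to $\|\cdot\|$ with $\theta=1$. This gives
\begin{equation}\label{X}
\sum_{k=1}^lX_k^2\lesssim m^{-s}D,\qquad\text{where }X_k:=h_k^s\|f_k\|_{-1+s}+h_k\|f_k\|.
\end{equation}

\subsection{The two-level estimate}
To estimate $\epsilon_k$, we use the classical device \cite{BD} of taking the residual as the source of a continuous problem. Let $\phi_k$ solve \eqref{pde} with $f=f_k$. Then $\|\phi_k\|_1\lesssim\|f_k\|_{-1}$, and $h_k^s\|\phi_k\|_{1+s}\lesssim X_k$ by \eqref{reg}. We compare both energies in $\epsilon_k$ with the energy of $\phi_k$.

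\begin{lemma}\label{lem:two}
Let $k\ge2$, let $(j,y)$ be either $(k,u_k)$ or $(k-1,z_{k-1})$, and put $\psi=\Pi_j\phi_k$. Then
\begin{subequations}
\begin{align}
|a_j(y-\psi,v)+q_j(\psi,v)|&\lesssim X_k\en v_j\qquad\forall v\in V_j,\label{two1}\\
\bigl|\en y_j^2-a(\phi_k,\phi_k)+q_j(\psi,\psi)\bigr|&\lesssim X_k^2+\eta_j^2\|f_k\|_{-1}^2.\label{two2}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Write $\phi=\phi_k$. Let $T=id$ in the first case and $T=I_k$ in the second, so that $a_j(y,v)=(f_k,Tv)$ for $v\in V_j$. Put $\xi=\alpha\nabla\phi\in H^s(\Omega)^d$ and $\xi_j=\alpha_j\nabla\psi$. Because $\alpha_j$ is the harmonic mean, $\xi_j=\int_K\alpha^{-1}\xi\big/\int_K\alpha^{-1}$ on each $K\in\T_j$. Thus $\xi_j$ is the orthogonal projection of $\xi$ onto piecewise constants for the weight $\alpha^{-1}$. Pythagoras' theorem and \eqref{P3} give
\begin{equation}\label{pyth}
(\alpha\nabla\phi,\nabla\phi)-(\alpha_j\nabla\psi,\nabla\psi)=\|\alpha^{-1/2}(\xi-\xi_j)\|^2\lesssim X_k^2.
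\end{equation}
We multiply $f_k=-\nabla\cdot\xi+\beta\phi$ by $v$ and integrate by parts on each element. This gives
\[
a_j(y-\psi,v)+q_j(\psi,v)=(f_k,Tv-v)+(\xi-\xi_j,\nabla v)+(\beta(\phi-\psi),v)-\sum_{K\in\T_j}(\xi\cdot n,v)_{\partial K}.
\]
The first three terms are $O(X_k)\en v_j$ by \eqref{transfer}, \eqref{pyth} and \eqref{Pi}. We treat the last one as in \cite{CR}. The trace of $\xi$ and the number $v(m_F)$ are single-valued, the latter vanishes on the boundary, and $v-v(m_F)$ has mean zero on $F$. So the sum equals
\[
\sum_{K\in\T_j}\sum_{F\subset\partial K}\bigl((\xi-\bar\xi_K)\cdot n,\,v-v(m_F)\bigr)_F,
\]
which is $O(X_k)\en v_j$ by \eqref{P2} and \eqref{P3}. This proves \eqref{two1}. The choice $v=y-\psi$ gives
\begin{equation}\label{err}
\en{y-\psi}_j\lesssim X_k+\eta_j\|f_k\|_{-1}.
\end{equation}

Next, $\en y_j^2=2(f_k,T\psi)-\en\psi_j^2+\en{y-\psi}_j^2$ and $a(\phi,\phi)=(f_k,\phi)$. By \eqref{pyth}, the expression to be estimated in \eqref{two2} therefore equals
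\[
2(f_k,T\psi-\phi)+\|\alpha^{-1/2}(\xi-\xi_j)\|^2+(\beta(\phi-\psi),\phi+\psi)+\en{y-\psi}_j^2.
\]
By \eqref{Pi} and \eqref{transfer}, the first term is $O(h_k^{1+s}\|f_k\|\|\phi\|_{1+s})$ and the third is $O(h_k^{1+s}\|\phi\|_{1+s}^2)$. Both are $O(X_k^2)$, since $s\le1$. The other two terms are bounded by \eqref{pyth} and \eqref{err}.
\end{proof}

\subsection{The main result}
The three lemmas now combine to give the convergence theorem.

\begin{theorem}\label{thm:main}
Let the meshes be as in Section \ref{sec:notation}, including \eqref{mesh}. Let $0<\alpha\in C^1(\bar\Omega)$ and $0\le\beta\in C^0(\bar\Omega)$, and assume \eqref{reg}. Let the smoother satisfy \eqref{S}, as Gauss-Seidel and damped Jacobi do.
\begin{enumerate}
\item[(a)] If $\beta\in\Lip(r)$ with $0<r\le2$, there are mesh-independent constants $C$ and $m_*$ such that
\[
\en{E_{l,m}v}_l\le\frac{C}{m^{\min(s,\,r/2)}}\,\en v_l\qquad\forall v\in V_l,\ l\ge1,\ m\ge m_*.
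\]
In particular, the contraction number is at most $C/m^s$ if $\beta\in\Lip(2s)$.
\item[(b)] Without further assumptions on $\beta$, we have $\sup_l\en{E_{l,m}}_l\to0$ as $m\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (a) here and (b) in Appendix \ref{app:cont}. Subtracting the two cases of \eqref{two2} and using \eqref{quad}, we find
\[
|\epsilon_k|\lesssim X_k^2+h_k^r\|f_k\|_{-1}^2.
\]
We sum the first term by \eqref{X}, and the second by Lemma \ref{lem:key} with $\|\cdot\|_*=\|\cdot\|_{-1}$ and $\theta=r/2$. The result is
\[
\sum_{k=2}^l|\epsilon_k|\le\kappa D,\qquad\kappa:=C_0\,m^{-\min(s,\,r/2)}.
\]
Choose $m_*$ so that $\kappa\le\frac12$ for $m\ge m_*$. Then \eqref{identity} gives first $D\le2\en{z_l}_l^2$, and then $|a_l(E_{l,m}z_l,z_l)|\le2\kappa\en{z_l}_l^2$. Since $z_l$ is arbitrary and $E_{l,m}$ is selfadjoint, (a) follows.
\end{proof}

The dependence on $r$ in (a) cannot be removed. The following example is verified in Appendix \ref{app:sharp}.

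\begin{proposition}\label{prop:sharp}
Let $\Omega=(0,1)^2$ and $\alpha=1$. Let $\T_1$ consist of two triangles, refine by joining edge midpoints, and use Jacobi smoothing with $\varsigma=\frac12$. For each $r\in[1,2)$ there is a nonnegative $\beta\in\Lip(r)\cap C^1(\bar\Omega)$ such that \eqref{reg} holds for every $s\in(\frac12,1]$, and
\[
\limsup_{m\to\infty}\ m^p\sup_l\en{E_{l,m}}_l=\infty\qquad\text{for every }p>r/2.
\]
\end{proposition}

\begin{remark}[On the statement in \cite{FK}]
Fu and Kuang assume $\beta\in C^0(\bar\Omega)$ in their model problem and $\beta\in W^{1,\infty}$ in their error analysis. By Proposition \ref{prop:sharp}, neither assumption implies the rate $m^{-s}$ in \cite[Theorem 3.3]{FK}. Their conclusion that the method is optimal is unaffected. By Theorem \ref{thm:main}(b), a fixed large $m$ gives $\en{E_{l,m}}_l\le\frac12$ on all levels. The preconditioned operator $id-E_{l,m}$ then has condition number at most $3$.
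\end{remark}

\begin{remark}[On the origin of the ingredients]
Identity \eqref{identity} is the quadratic form of the additive expansion used in \cite{B02,B04}. When $s=1$ and $r=2$, Lemmas \ref{lem:smooth} and \ref{lem:two} give $|\epsilon_k|\lesssim\delta_k^2/m$ on each level separately. The argument is then essentially that of Braess and Hackbusch \cite{BH}, as extended to nonnested spaces in \cite{DGTZ}. For $s<1$, Lemma \ref{lem:key} instead bounds $\epsilon_k$ by the energy removed on level $k$ and on all coarser levels, with geometrically decaying weights. Summing pieces that are controlled in two norms is the idea of the $J$-method of interpolation \cite{BL}. What we have not seen elsewhere is the use of the residual differences $f_k-f_{k-1}$ of the cycle as these pieces.
\end{remark}

\section{Conclusion}\label{sec:conclude}
We have proved the $Cm^{-s}$ bound for the {\sf HDG-P0} V-cycle from an energy identity and three elementary lemmas, for $m\ge m_*$ and under \eqref{mesh}, \eqref{reg} and $\beta\in\Lip(2s)$. The simplification comes from measuring the residuals of all levels in the same Sobolev norms, so that no discrete fractional norms have to be compared. For a merely continuous reaction coefficient, the cycle still converges uniformly for large $m$, but the rate in $m$ may be lower.

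\appendix
\section{Proof of Theorem \ref{thm:main}(b)}\label{app:cont}
In this appendix the constants may also depend on $h_1$. Lemma \ref{lem:smooth} and \eqref{P1} then give $\|w_k\|\lesssim\min(t_k,1)\,\delta_k$ for all $k\ge1$. Let $\omega_k:=h_k+\max_{K\in\T_k}\operatorname{osc}_K\beta$, a nonincreasing sequence that tends to zero. Replacing $\gamma_k$ by $1$ and freezing $\beta u$ on each element shows that
\begin{equation}\label{quad0}
|q_k(u,v)|\lesssim\omega_k\en u_k\|v\|,\qquad\text{and hence}\qquad\eta_k\lesssim\omega_k.
\end{equation}
Since $\sum_k\omega_k$ may diverge, we telescope the continuous energies $e_k:=a(\phi_k,\phi_k)$ instead of summing $|\epsilon_k|$. Note that $e_1=0$.

For $1\le k<l$, put $\Phi=\phi_k+\phi_{k+1}$ and $Z_k=X_k+X_{k+1}$. By \eqref{diff}, \eqref{Pi} and \eqref{transfer},
\[
e_{k+1}-e_k=(f_{k+1}-f_k,\Phi)=a_k(w_k,\Pi_k\Phi)+O(Z_k^2).
\]
We add the two instances of \eqref{two1} with $y=u_k$ and $y=z_k$, both tested with $v=w_k$; the first is trivial if $k=1$. Since $a_k(u_k+z_k,w_k)=\delta_k^2$, this gives
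\[
a_k(w_k,\Pi_k\Phi)=\delta_k^2+q_k(\Pi_k\Phi,w_k)+O(Z_k\delta_k).
\]
Lemma \ref{lem:key} with $\|\cdot\|_*=\|\cdot\|_{-1}$ and $\theta=\frac12$ yields $\|\Phi\|_1^2\lesssim D/t_k$. By \eqref{quad0}, it follows that
\[
|q_k(\Pi_k\Phi,w_k)|\lesssim\omega_k\min(t_k,t_k^{-1})^{1/2}D.
\]
Summing over $k$ and using \eqref{X}, we obtain
\begin{equation}\label{A1}
\Bigl|e_l-\sum_{k<l}\delta_k^2\Bigr|\lesssim\Bigl(m^{-s/2}+\sum_{k\ge1}\omega_k\min(t_k,t_k^{-1})^{1/2}\Bigr)D.
\end{equation}

On the top level we have $(f_l,v)=a_l(u_l,\Pi_lv)+(f_l,v-\Pi_lv)$ for $v\in H^1_0(\Omega)$. We also have $\en{u_l}_l\le\en{z_l}_l$ and $t_l\|f_l\|\lesssim\en{z_l}_l$. Together these give $\|f_l\|_{-1}\lesssim\min(1,t_l^{-1})\en{z_l}_l$. So \eqref{two2} and \eqref{X} imply
\begin{equation}\label{A2}
\bigl|\en{u_l}_l^2-e_l\bigr|\lesssim m^{-s}D+\omega_l\min(1,t_l^{-2})\en{z_l}_l^2.
\end{equation}
By \eqref{identity}, $a_l(E_{l,m}z_l,z_l)=\en{u_l}_l^2-\sum_{k<l}\delta_k^2$. Hence \eqref{A1} and \eqref{A2} give
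\[
|a_l(E_{l,m}z_l,z_l)|\lesssim\kappa_m\bigl(D+\en{z_l}_l^2\bigr),
\]
where
\[
\kappa_m:=m^{-s/2}+\sum_{k\ge1}\omega_k\min(t_k,t_k^{-1})^{1/2}+\sup_{k\ge1}\omega_k\min(1,t_k^{-2}).
\]
Fix $k_0$. The contribution of the levels $k\le k_0$ to $\kappa_m$ tends to zero as $m\to\infty$. That of the other levels is $O(\omega_{k_0})$, because $\sum_k\min(t_k,t_k^{-1})^{1/2}\lesssim1$ by \eqref{mesh}. Therefore $\kappa_m\to0$. Finally, $D\le\en{z_l}_l^2+|a_l(E_{l,m}z_l,z_l)|$ by \eqref{identity}. For large $m$ we absorb the last term and get $\en{E_{l,m}}_l\lesssim\kappa_m$ for all $l$.\qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
On the square, \eqref{reg} holds for $s=1$ by convexity \cite[Theorem 3.2.1.2]{Gri}, and for smaller $s$ by interpolation. We use it with $s=1$.

Here $h_k\simeq2^{-k}$. By adding scaled bump functions, choose a smooth $\chi_k\ge0$ that equals $1$ at the edge midpoints of $\T_k$, vanishes at its vertices, and satisfies $\|D^i\chi_k\|_{L_\infty}\lesssim h_k^{-i}$ for $i=0,1,2$. In particular, $\chi_k$ vanishes at the edge midpoints of $\T_{k-1}$. Set
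\[
\beta:=\sum_{i\ge1}i^{-2}h_{k_i}^r\chi_{k_i},\qquad k_i:=2^i.
\]
The series converges in $C^1(\bar\Omega)$ and in $\Lip(r)$. By \eqref{quad}, $\eta_k\lesssim h_k$.

Let $N$ be large, and put $l=k_N$, $h=h_l$ and $m=\lceil h^{-2}\rceil$. Let $\lambda>0$ be the smallest eigenvalue of $A_lu=\lambda M_lu$, with an eigenfunction normalized by $\|u\|=1$. Testing the Rayleigh quotient with the conforming hat function at the interior vertex of $\T_2$ shows that $\lambda\lesssim h^2$. Take $z_l=(1-\lambda)^{-m}u$. Then $u_l=u$ and $f_l=\lambda M_lu$, so that
\[
\|f_l\|\lesssim1,\qquad\en{u_l}_l\le\en{z_l}_l\lesssim1,\qquad X_l\lesssim h.
\]
Put $\psi=\Pi_l\phi_l$ and $\psi'=\Pi_{l-1}\phi_l$. Both have bounded energy. By \eqref{err} we have $\|\psi\|=1+O(h)$, and by \eqref{Pi} we have $\|\psi-\psi'\|\lesssim h^2$. Subtracting the two cases of \eqref{two2}, and replacing $\gamma_l$ and $\gamma_{l-1}$ by $1$, gives
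\[
\epsilon_l=\bigl[Q_{l-1}(\beta\psi'^2)-(\beta\psi',\psi')\bigr]-\bigl[Q_l(\beta\psi^2)-(\beta\psi,\psi)\bigr]+O(h^2).
\]

The brackets are linear in $\beta$, so we consider three parts of the series separately. The terms with $i>N$ have total supremum norm $O(h^{2r})$ and contribute $O(h^2)$. The terms with $i<N$ have total $C^2$ norm $O(h^{r/2-1})$. By the Taylor argument for \eqref{quad}, they contribute $O(h^{1+r/2})$. For $i=N$ we have $Q_{l-1}(\chi_l\psi'^2)=0$. We also have $Q_l(\chi_l\psi^2)=\|\psi\|^2$, since the edge midpoint rule is exact for quadratics, and the two integrals differ by $O(h^2)$. Altogether,
\[
\epsilon_l=-N^{-2}h^r+O(h^{1+r/2}).
\]
Since $r<2$ and $h\simeq2^{-2^N}$, the first term dominates for large $N$. Moreover, $\en{z_{l-1}}_{l-1}^2=\en{u_l}_l^2-\epsilon_l\lesssim1$. Hence \eqref{rec} gives
\[
\en{E_{l,m}}_l+\en{E_{l-1,m}}_{l-1}\gtrsim N^{-2}h^r\simeq N^{-2}m^{-r/2}.
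\]
As $N\simeq\log\log m$, the proposition follows.\qed

\end{document}
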